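\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\g}{{\mathfrak g}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ceq}{c_{\mathrm{eq}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dzero}{\frac{d}{dt}\Big|_{t=0}}

\begin{document}

\title{The domain of validity of the closed-form Cram\'er-Rao bound on Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
In a 2015 note, Bonnabel and Barrau obtained, by neglecting higher order terms, a bound $P\succeq F(P)J^{-1}F(P)^T$ relating the covariance $P$ of an unbiased estimator on a Lie group to the Fisher information $J$. We determine on which groups it is a true inequality, for regular models and errors of norm at most $r$. It holds exactly if and only if the Lie algebra is 4-Engel. The only other algebras on which it holds up to a constant factor are $\mathfrak{so}(3)$, $\mathfrak{sl}_2(\RR)$ and $\RR\ltimes_D\RR^{n-1}$ with $D^2=\pm I$. We also give the classification for equivariant problems, and the best factor on $SO(3)$ and $SE(2)$ for all $r<\pi$. On $SE(3)$, however small $r$ is, the bound fails by an arbitrarily large factor in suitable location models, and so does every bound of the same shape with $F(P)^{-1}$ bounded near $P=0$. For the original formula and small $r$, such a failure requires an eigenvalue of $P$ of order at most $r^{10}$, and this exponent is sharp.
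\end{abstract}

\section{Introduction}

The Cram\'er-Rao inequality $P\succeq J^{-1}$ involves only two matrices, the covariance $P$ of an unbiased estimator and the Fisher information $J$ of the model. This feature is lost on a curved parameter space. The intrinsic bound of S.T. Smith \cite{smith} on Riemannian manifolds depends on the whole distribution of the error, and a Taylor expansion is needed to get back to a relation between $P$ and $J$ (see also \cite{boumal} for submanifolds and quotients). Bonnabel and Barrau carried out this program for the error $\log(g\hat g^{-1})$, first on $SO(3)$ \cite{bbso3} and then on any Lie group \cite{bb}. Their formula is
\begin{equation}\label{BB}
P\succeq \Bigl(I+\frac1{12}P.H\Bigr)J^{-1}\Bigl(I+\frac1{12}P.H\Bigr)^T,
\end{equation}
where $P.H$ is the contraction of $P$ with the double Lie bracket. It is derived by discarding terms of order three and higher, under the informal assumption that the density is peaked enough. The note \cite{bb} ends with the hope that on Lie groups such results have a large, perhaps global, domain of validity. Since then, the untruncated inequality has been established by Labsir, Renaux, Vil\`a-Valls and Chaumette \cite{labsir} and by Khan and Chirikjian \cite{kc}, and \cite{kc} shows that the discarded terms are of order four. The untruncated inequality again depends on the whole distribution of the error. To our knowledge, it has not been determined when \eqref{BB}, or any other formula of the same shape, is true.

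The example to keep in mind is pose estimation on $SE(3)$, which \cite{bb} suggests as an application. There the entries of $P$ mix angles and lengths, no norm is preferred, and an additive remainder may exceed the variance one wants to bound. A basis-free way to say that \eqref{BB} is nearly right is to ask that it hold after multiplying its right-hand side by a scalar close to $1$.

In this paper we find all the groups on which this is so, taking ``peaked'' in the strong sense that the error has norm at most $r$. The answer is given by three identities in the Lie algebra. When they fail, as they do on $SE(3)$, no positive factor works for any $r>0$, and it does not help to replace $I+\frac1{12}P.H$ by any other function of $P$ whose inverse is bounded near $P=0$. We also compute the best factor on $SO(3)$ and $SE(2)$, and we find how ill-conditioned $P$ has to be for \eqref{BB} to break down.

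\section{The domain of validity of the closed-form bound}

\subsection{Preliminaries}

Let $G$ be a matrix Lie group of dimension $n\ge2$. We fix a basis of its Lie algebra $\g$, which is thus identified with the Euclidean space $\RR^n$. Let $r_0\in(0,\infty]$ be such that $\exp$ is a diffeomorphism from the open ball of radius $r_0$ onto its image, with inverse $\log$. We set
\[
\psi(z)=\frac{z}{e^z-1}=h(z)-\frac z2,\qquad h(z)=\frac z2\coth\frac z2=1+\sum_{k\ge1}b_kz^{2k},
\]
where $b_1=\frac1{12}$, $b_2=-\frac1{720}$ and $(-1)^{k-1}b_k>0$ for all $k$. We also write $\kappa(\theta)=h(i\theta)=\frac\theta2\cot\frac\theta2$. For $|a|<r_0$ we have the standard formula
\begin{equation}\label{dlog}
\dzero\log\bigl(e^{t\xi}e^a\bigr)=\psi(\ad_a)\xi .
\end{equation}

\begin{definition}
Let $0<r<r_0$. An \emph{$r$-problem} is a family of densities $p(X|g)$, $g\in G$, with respect to a fixed measure, together with an estimator $\hat g(X)\in G$, such that $g\mapsto\sqrt{p(\cdot|g)}$ is differentiable in $L^2$ and, for every $g$, the error $A=\log(g\hat g(X)^{-1})$ satisfies
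\[
|A|\le r\ \text{ almost surely under }p(\cdot|g),\qquad \EE_gA=0 .
\]
The problem is \emph{equivariant} if the law of $A$ does not depend on $g$.
\end{definition}

Equivariant estimators in equivariant models, as in \cite[Remark 1]{bb}, have the latter property. The simplest examples are the \emph{location problems}
\[
X=e^{-A}g\in G,\qquad \hat g(X)=X,
\]
where $A$ is centered with density $\varphi^2$, and $\varphi\ge0$ is smooth with compact support in $\{|a|<r\}$.

The score $S\in\RR^n$ is defined by $\dzero\sqrt{p(\cdot|e^{t\xi}g)}=\frac12(\xi^TS)\sqrt{p(\cdot|g)}$. We let
\[
P=\EE_g(AA^T),\qquad J=\EE_g(SS^T),\qquad F_0(P)=I+\tfrac1{12}P.H,
\]
where $P.H=\EE_g(\ad_A^2)$ is a linear function of $P$. An inequality $P\succeq c\,FJ^{-1}F^T$ is understood as
\begin{equation}\label{form}
c\,(u^TF\xi)^2\le(u^TPu)(\xi^TJ\xi)\qquad\text{for all }u,\xi\in\RR^n .
\end{equation}
The two are equivalent when $J$ is invertible, which we will see is automatic for small $r$.

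\begin{definition}
We denote by $c(r)$ the largest $c\in[0,1]$ such that
\[
P\succeq c\,F_0(P)J^{-1}F_0(P)^T
\]
at every $g$ in every $r$-problem. We say that $G$ \emph{admits a closed-form bound} if there are $r>0$, $c>0$ and a map $F$ from covariance matrices to $n\times n$ matrices, with $F(P)^{-1}$ defined and bounded for $P$ near $0$, such that $P\succeq c\,F(P)J^{-1}F(P)^T$ at every $g$ in every $r$-problem. Restricting both definitions to equivariant problems gives the constant $\ceq(r)$ and the notion of an \emph{equivariant closed-form bound}.
\end{definition}

No continuity is required of $F$. The functions $c\le\ceq$ are nonincreasing, and each vanishes identically when there is no closed-form bound of the corresponding kind. The letter $C$ denotes positive constants depending only on $G$ and the basis.

\subsection{Main results}

Consider the following conditions, each required for all $a,\xi\in\g$:
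\begin{itemize}
\item[]\textbf{(C1)} $\ad_a^4\xi=0$, that is, $\g$ is a 4-Engel algebra;
\item[]\textbf{(C2)} $a$, $\xi$, $[a,[a,\xi]]$ are linearly dependent;
\item[]\textbf{(C3)} $a$, $\xi$, $[a,\xi]$, $[a,[a,\xi]]$ are linearly dependent.
\end{itemize}
Condition (C1) holds for nilpotent algebras of step at most $4$, and it implies nilpotency of step at most $7$ \cite{traustason} (we will not use this fact). By Lemma \ref{poly} below, (C3) means that any two elements generate a subalgebra of dimension at most $3$.

\begin{theorem}\label{main}
\begin{enumerate}
\item If (C1) holds, then $c(r)=1$ for all $r<r_0$, that is, \eqref{BB} is exact. Otherwise $c(r)<1$ for all $r$, and if $r_0=\infty$ then $c(r)\to0$ as $r\to\infty$.
\item $G$ admits a closed-form bound if and only if (C1) or (C2) holds. The algebras satisfying (C2) but not (C1) are
\[
\mathfrak{so}(3),\qquad\mathfrak{sl}_2(\RR),\qquad\RR\ltimes_D\RR^{n-1}\ \text{ with }D^2=\pm I,
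\]
and for them $r^4/C\le1-c(r)\le Cr^4$ for small $r$.
\item $G$ admits an equivariant closed-form bound if and only if (C1) or (C3) holds, and then $\ceq(r)\ge1-Cr^3$ for small $r$. If neither holds, every candidate $(F,c,r)$ is violated by a location problem.
\end{enumerate}
\end{theorem}

There are thus four kinds of groups. On unipotent upper triangular $5\times5$ matrices, \eqref{BB} is exact. On $SO(3)$, $SE(2)$ or the affine group of the line, it is true up to a factor tending to $1$ as $r\to0$. On invertible upper triangular $2\times2$ matrices, this is so for equivariant problems, but $c(r)=0$. Finally,
\[
\boxed{c(r)=\ceq(r)=0\quad\text{for all }r>0}
\]
on $SE(3)$, on $SO(m)$ for $m\ge4$, and on unipotent upper triangular $6\times6$ matrices. For $SE(3)$, both (C1) and (C3) fail when $a$ generates the rotations about $e_3$ and $\xi$ the translations along $e_1+e_3$.

For attitudes and planar poses the factor can be computed on the whole range of $r$.

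\begin{theorem}\label{so3}
Let $G=SO(3)$ or $SE(2)$, with the usual coordinates on $\g$ (the rotation vector, or the angle and the translation part). For all $0<r<\pi$,
\[
\boxed{c(r)=\ceq(r)=\left(\frac{\frac r2\cot\frac r2}{1-\frac{r^2}{12}}\right)^2}.
\]
\end{theorem}

The last result says what remains of \eqref{BB} on an arbitrary group. We write $B=F_0(P)J^{-1}F_0(P)^T$ for its right-hand side.

\begin{theorem}\label{cond}
On any group $G$, for small $r$, every $r$-problem satisfies
\begin{equation}\label{ten}
\boxed{P\succeq\Bigl(1+\frac{Cr^5}{\sqrt{\lambda_{\min}(P)}}\Bigr)^{-2}B}.
\end{equation}
On $SE(3)$ this is optimal up to constants: for small $r$ and every $0<\sigma\le r^5$, there are a location $r$-problem and a unit vector $u$ such that
\[
u^TPu=\lambda_{\min}(P)=\sigma^2,\qquad u^TBu\ge r^{10}/C .
\]
\end{theorem}

\subsection{Proof of the results}

We first recall the untruncated bound, and build problems that have the same covariance but different higher moments. A closed-form bound has to serve all of them at once, and this forces the identities. We then show that the identities allow the discarded terms to be absorbed.

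\subsubsection{The untruncated bound.}
Consider an $r$-problem, and a function $f$ that is smooth near the closed ball of radius $r$. After a cutoff outside this ball, $f\circ\log$ is a smooth compactly supported function on $G$. The product rule and \eqref{dlog} then give
\begin{equation}\label{ibp}
\dzero\EE_{e^{t\xi}g}f(A)=\EE_g\Bigl(df_A\bigl(\psi(\ad_A)\xi\bigr)+f(A)\,\xi^TS\Bigr).
\end{equation}
For $f(a)=a$ the left-hand side vanishes. Hence
\begin{equation}\label{AS}
\EE_g(AS^T)=-\Phi,\qquad\text{where }\ \Phi=\EE_g\psi(\ad_A)=\EE_gh(\ad_A),
\end{equation}
and by the Cauchy-Schwarz inequality
\begin{equation}\label{exact}
(u^T\Phi\xi)^2\le(u^TPu)(\xi^TJ\xi).
\end{equation}
This is the untruncated bound of \cite{labsir,kc}, which is also an intermediate step in \cite{bb}. For small $r$ we have $\norm{\Phi^{-1}}\le2$. Then \eqref{AS} shows that $P$ and $J$ are invertible, and that
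\begin{equation}\label{xi}
|\xi|\le2|\Phi\xi|\le2r\sqrt{\xi^TJ\xi}.
\end{equation}

\subsubsection{Problems with a prescribed error.}
The second construction below is an exponential tilting, in the classical spirit of least favorable families \cite{stein}.

\begin{lemma}\label{build}
Let $\varphi^2$ be a centered density, with $\varphi\ge0$ smooth and compactly supported in $\{|a|<r\}$.
\begin{enumerate}
\item In the associated location problem, letting $Y(a)=\psi(\ad_a)\xi$, we have
\[
\xi^TJ\xi=\int\bigl(2\nabla\varphi^TY+\varphi\dv Y\bigr)^2da .
\]
\item There is an $r$-problem in which, at $g=Id$, the error has density $\varphi^2$ and $J=\Phi^TP^{-1}\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_0$ be the density of $e^{-A}$ with respect to a right Haar measure, where $A\sim\varphi^2$. Its square root is smooth and compactly supported, so the location model $p_0(Xg^{-1})$ has the required differentiability. Let $\Theta_t(a)=\log(e^{t\xi}e^a)$ be the flow of $Y$. Under the parameter $e^{t\xi}g$, the coordinate $\log(gX^{-1})$ of the observation equals $\Theta_{-t}(A)$. The square root of its density is $(\varphi\circ\Theta_t)(\det D\Theta_t)^{1/2}$, whose derivative at $t=0$ is $\nabla\varphi^TY+\frac12\varphi\dv Y$. This proves 1.

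For $g$ near $Id$, the function $A_g(z)=\log(gz^{-1})$ has norm less than $r$ on the support of $p_0$. The equation
\[
\int A_g(z)\,e^{\lambda^TA_g(z)}p_0(z)\,dz=0
\]
holds at $(g,\lambda)=(Id,0)$. At this point the derivatives of its left-hand side in $\lambda$ and $g$ are the invertible matrix $P$ and the matrix $\Phi$. It thus has a smooth solution $\lambda(g)$ on a neighborhood $V$ of $Id$, with $\lambda(Id)=0$ and $d\lambda_{Id}=-P^{-1}\Phi$. For $g\in V$, let $\tilde p(\cdot|g)$ be the density proportional to $e^{\lambda(g)^TA_g}p_0$. In this model the observation is an unbiased estimator, and the score at $Id$ is $-\Phi^TP^{-1}A$, whence $J=\Phi^TP^{-1}\Phi$.

To extend the model to $G$, take a smooth map $\chi:G\to V$ with $\chi(g)=g$ near $Id$. Let $\hat g=X=Z\chi(g)^{-1}g$, where $Z\sim\tilde p(\cdot|\chi(g))$. The error $\log(\chi(g)Z^{-1})$ is centered with norm less than $r$, the root density is smooth with locally uniformly compact support, and nothing has changed near $Id$. \qed
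\end{proof}

Fix a smooth radial function $\phi\ge0$ with compact support, such that $\phi^2$ is the density of a vector $W$ with covariance $I$. Then $4\int\nabla\phi\nabla\phi^T=\iota I$ for a constant $\iota$, which can be made arbitrarily close to $1$ by truncating a Gaussian. Suppose that $A=a_i+L_iW$ with probability $w_i$, where the $L_i$ are invertible and the components have disjoint supports. In the location problem, Lemma \ref{build} gives
\begin{equation}\label{bumps}
\xi^TJ\xi=\sum_iw_i\int\Bigl(2\nabla\phi(x)^TL_i^{-1}Y(a_i+L_ix)+\phi(x)(\dv Y)(a_i+L_ix)\Bigr)^2dx .
\end{equation}

\begin{lemma}\label{test}
Let $a,u$ be orthogonal unit vectors and $v(t)=\psi(t\ad_a)^Tu$. Let $\tau$ be a centered random variable with variance $\rho^2$, taking two values in $(-r,r)$. For small $\sigma>0$ let
\[
A=\tau a+L_\sigma W,\qquad L_\sigma=\sigma^2uu^T+\sigma(I-uu^T).
\]
The covariance $P_\sigma=\rho^2aa^T+L_\sigma^2$ depends on $\tau$ only through $\rho$. In the two problems of Lemma \ref{build} we have respectively, at $g=Id$ and for all $\xi$,
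\begin{align}
\lim_{\sigma\to0}\,(u^TP_\sigma u)(\xi^TJ\xi)&=\iota\,\EE\bigl((\xi^Tv(\tau))^2\bigr),\label{testeq}\\
\limsup_{\sigma\to0}\,(u^TP_\sigma u)(\xi^TJ\xi)&\le\bigl(\xi^T\EE v(\tau)\bigr)^2.\label{testgen}
\end{align}
\end{lemma}

\begin{proof}
We have $u^TP_\sigma u=\sigma^4$, $L_\sigma\to0$ and $\sigma^2L_\sigma^{-1}\to uu^T$. Multiplying \eqref{bumps} by $\sigma^4$ and passing to the limit gives \eqref{testeq}. In the second problem, $P_\sigma^{-1}\preceq L_\sigma^{-2}$ gives $\sigma^4\xi^TJ\xi\le|\sigma^2L_\sigma^{-1}\Phi\xi|^2$, and $\Phi\to\EE\psi(\tau\ad_a)$. \qed
\end{proof}

\subsubsection{The conditions are necessary.}
Assume that $(F,c,r)$ gives a bound valid either in all $r$-problems (the general case) or in all location $r$-problems (the location case). Fix $a,u$ as in Lemma \ref{test}. Let $\Pi$ be the orthogonal projection onto $u^\perp$, and set
\[
M=\ad_a^T,\qquad u_k=\Pi M^ku,\qquad m(t)=\Pi v(t)=-\frac t2u_1+\sum_{k\ge1}b_kt^{2k}u_{2k}.
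\]
For small $\rho$ and $\sigma$, the norm of $F(P_\sigma)^Tu$ is bounded away from zero. Let $y_\rho$ be a limit point of $F(P_\sigma)^Tu/|F(P_\sigma)^Tu|$ as $\sigma\to0$, with its sign changed if needed so that $u^Ty_\rho\ge0$. This unit vector depends on $\tau$ only through $\rho$.

For $\rho<|s|<r$, let $\tau_s$ take the value $s$ with probability $\rho^2/(s^2+\rho^2)$, and the value $-\rho^2/s$ otherwise. It is centered with variance $\rho^2$. By \eqref{form}, $y_\rho$ is orthogonal to every $\xi$ for which the right-hand side of \eqref{testgen}, respectively \eqref{testeq}, vanishes. Therefore, for all such $s$,
\begin{align}
y_\rho&\in\RR\,\EE v(\tau_s)&&\text{in the general case,}\label{line}\\
y_\rho&\in\spn\bigl(v(-\rho^2/s),v(s)\bigr)&&\text{in the location case.}\label{plane}
\end{align}
We claim that for every small $s\ne0$,
\begin{equation}\label{key}
\lim_{\rho\to0}\frac{\Pi y_\rho}{\rho^2}=\frac{\Pi h(sM)u}{s^2}=\sum_{k\ge1}b_ks^{2k-2}u_{2k},
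\end{equation}
provided, in the location case, that $u_1$ and $u_2$ are linearly independent.

In the general case, this follows from \eqref{line} and the expansion
\[
\EE v(\tau_s)=\EE h(\tau_sM)u=u+\rho^2s^{-2}\bigl(h(sM)u-u\bigr)+O(\rho^4).
\]
In the location case we have
\[
m(s)-m(-s)=-su_1,\qquad m(s)+m(-s)=\tfrac16s^2\bigl(u_2+O(s^2)\bigr).
\]
So for small $s\neq0$ the vectors $m(s),m(-s)$ are independent, and so are $u,v(s),v(-s)$. Applying \eqref{plane} to $s$ and $-s$, we write
\[
y_\rho=x_\pm\,v(\mp\rho^2/s)+z_\pm\,v(\pm s).
\]
As $\rho\to0$ the two planes tend to $\spn(u,v(\pm s))$, whose intersection is $\RR u$. Hence $y_\rho\to u$ and $x_\pm\to1$, and for both signs
\[
\frac{\Pi y_\rho}{\rho^2}=\pm\frac{u_1}{2s}+\frac{z_\pm}{\rho^2}\,m(\pm s)+o(1).
\]
Subtracting these two expressions yields
\[
\Bigl(\frac{z_+}{\rho^2}-\frac1{s^2}\Bigr)m(s)-\Bigl(\frac{z_-}{\rho^2}-\frac1{s^2}\Bigr)m(-s)\longrightarrow0 .
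\]
Thus $z_+/\rho^2\to s^{-2}$, and $\Pi y_\rho/\rho^2\to s^{-2}(m(s)+\frac s2u_1)$, which is \eqref{key}.

The left-hand side of \eqref{key} does not depend on $s$, so $u_4=u_6=0$. The first equality says that $M^4u=\mu u$ for some scalar $\mu$, and the second then says that $\mu u_2=0$. We have proved that every $u\in a^\perp$ satisfies $M^4u=0$ or
\[
u\wedge M^2u=0\ \text{ (general case)},\qquad u\wedge Mu\wedge M^2u=0\ \text{ (location case)}.
\]
A real vector space is not the union of two proper algebraic subsets, so the same alternative holds for all $u\in a^\perp$. On the invariant subspace $a^\perp$, therefore, either $M^4=0$, or $M^2$ is a scalar (general case), or the minimal polynomial of $M$ has degree at most $2$ (location case). Here we used that the minimal polynomial is the annihilator of some vector.

The restriction of $M$ to $a^\perp$ is dual to the map induced by $\ad_a$ on $\g/\RR a$. So every pair $(a,\xi)$ satisfies either $a\wedge\ad_a^4\xi=0$, or the dependence relation in (C2), respectively (C3). These conditions are algebraic, so one of them holds on all of $\g\times\g$. If it is the first, then $\ad_a^5=0$ for all $a$, and $\g$ is nilpotent by Engel's theorem. For $a$ in the dense set $\g\setminus[\g,\g]$ we then get $\ad_a^4\xi\in\RR a\cap[\g,\g]=0$, and (C1) follows. This proves the ``only if'' statements in parts 2 and 3 of Theorem \ref{main}, and its last sentence.

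\subsubsection{The algebras satisfying (C2) or (C3).}
For the converse we need the coefficients of the dependence relations to be free of singularities.

\begin{lemma}\label{poly}
If (C3) holds, there are a bilinear form $\alpha$, a quadratic form $\beta$ and a linear form $\gamma$ such that
\begin{equation}\label{rel}
\ad_a^2\xi=\alpha(a,\xi)\,a+\beta(a)\,\xi+\gamma(a)\,[a,\xi].
\end{equation}
If (C2) holds, one can take $\gamma=0$. The algebras satisfying (C2) but not (C1) are those listed in Theorem \ref{main}, and for them $\beta\ne0$.
\end{lemma}

\begin{proof}
Regard the coordinates $a_1,\dots,a_n$ of $a$ as indeterminates, and let $\mathbb K$ be the field of rational functions in them. Being a polynomial identity, (C3) holds over $\mathbb K$. So the map induced by $\ad_a$ on $\mathbb K^n/\mathbb Ka$ has a minimal polynomial of degree at most $2$. It divides the characteristic polynomial of $\ad_a$, so by Gauss's lemma its coefficients are polynomials in $a$. This gives \eqref{rel} with $\beta,\gamma$ polynomial, and $\alpha$ rational in $a$ and linear in $\xi$. Since $a_1\alpha$ and $a_2\alpha$ are polynomials, so is $\alpha$. It remains to keep the terms of \eqref{rel} that have degree $2$ in $a$. Under (C2), the same argument applies to $\ad_a^2$, whose minimal polynomial on the quotient has degree $1$.

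Assume (C2). If $\beta=0$, then $\ad_a^3=0$ and (C1) holds. Otherwise choose $a$ with $\beta(a)=\lambda^2$, where $\lambda\in\{1,i\}$. Then $\ad_a^3=\lambda^2\ad_a$ and $\ad_a$ is invertible modulo $a$. Hence $\g\otimes\mathbb C=\mathbb Ca\oplus V_+\oplus V_-$, where $V_\pm$ are the eigenspaces for $\pm\lambda$. As $\ad_a$ is a derivation, $[V_\pm,V_\pm]=0$, and $[x,y]=\omega(x,y)a$ for $x\in V_+$, $y\in V_-$ and some bilinear form $\omega$. The Jacobi identity gives $\omega(x',y)x=\omega(x,y)x'$ for $x,x'\in V_+$, and similarly in $V_-$. If $\omega\ne0$, both spaces are lines and $\g$ is a real form of $\mathfrak{sl}_2(\mathbb C)$. If $\omega=0$, the range of $\ad_a$ is an abelian ideal of codimension one, on which $D=\ad_a$ has square $\pm I$.

Conversely, the listed algebras are not nilpotent. The double cross product formula gives (C2) for $\mathfrak{so}(3)$, hence for $\mathfrak{sl}_2(\RR)$ by complexification. In $\RR\ltimes_D\RR^{n-1}$ we have $\ad_a^2\xi=\pm s(s\xi-ta)$ for $a=(s,x)$ and $\xi=(t,y)$. \qed
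\end{proof}

\subsubsection{The conditions are sufficient.}
Under (C1) we have $\Phi=F_0(P)$, so \eqref{exact} gives $c(r)=1$. For the other cases let $r$ be small, fix $u,\xi$, and set $N=\sqrt{(u^TPu)(\xi^TJ\xi)}$. By \eqref{xi},
\begin{equation}\label{absorb}
|\xi|\;\EE_g|u^TA|\le2rN .
\end{equation}
Let $f_2(z)=h(z)-1$ and $f_4(z)=h(z)-1-z^2/12$, so that $f_k(z)=O(z^k)$. With $R_k=\EE_g(u^Tf_k(\ad_A)\xi)$, inequality \eqref{exact} implies
\begin{equation}\label{R}
|u^T\xi|\le N+|R_2|,\qquad|u^TF_0(P)\xi|\le N+|R_4| .
\end{equation}

Assume (C2). Then $\ad_a^{2j}\xi=\beta(a)^{j-1}(\alpha(a,\xi)a+\beta(a)\xi)$, so
\[
f_k(\ad_a)\xi=O(|a|^{k-1}|\xi|)\,a+O(|a|^k)\,\xi ,
\]
where the $O(\cdot)$ terms are scalars. By \eqref{absorb}, $|R_k|\le Cr^k(N+|u^T\xi|)$. The first inequality in \eqref{R} now gives $|u^T\xi|\le2N$, and the second gives $|u^TF_0(P)\xi|\le(1+Cr^4)N$. Hence $c(r)\ge1-Cr^4$.

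Assume (C3), and let the problem be equivariant. By \eqref{rel} we can write $\ad_a^j\xi=\alpha_ja+\beta_j\xi+\gamma_j[a,\xi]$, with $(\alpha_0,\beta_0,\gamma_0)=(0,1,0)$ and
\[
\alpha_{j+1}=\gamma_j\alpha,\qquad\beta_{j+1}=\gamma_j\beta,\qquad\gamma_{j+1}=\beta_j+\gamma_j\gamma .
\]
The polynomials $\alpha_j,\beta_j,\gamma_j$ are homogeneous in $a$ of degrees $j-1,j,j-1$. Only $\alpha_j$ depends on $\xi$, and it does so linearly. They grow at most geometrically in $j$ for $a$ in the complex unit ball. Summing the power series, we get for $f\in\{\psi,f_2,f_4\}$
\[
f(\ad_a)\xi=\alpha_f\,a+\beta_f\,\xi+\gamma_f\,[a,\xi],
\]
with coefficients analytic near $a=0$. Since $\gamma_\psi(0)=-\frac12$, we can eliminate $[a,\xi]$. The function $\eta=\gamma_{f_k}/\gamma_\psi$ is analytic and $O(|a|^{k-1})$, and
\begin{equation}\label{elim}
f_k(\ad_a)\xi=\eta(a)\,\psi(\ad_a)\xi+O(|a|^{k-1}|\xi|)\,a+O(|a|^{k-1})\,\xi .
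\end{equation}
Now apply \eqref{ibp} to the function $a\mapsto\eta(a)u^Ta$. The left-hand side vanishes by equivariance, so
\[
\EE_g\bigl(\eta(A)u^T\psi(\ad_A)\xi\bigr)=-\EE_g\Bigl(u^TA\,\bigl(\eta(A)\xi^TS+d\eta_A(\psi(\ad_A)\xi)\bigr)\Bigr).
\]
The absolute value of this quantity is at most $Cr^{k-1}N+Cr^{k-2}|\xi|\,\EE_g|u^TA|$. With \eqref{absorb} and \eqref{elim} we obtain $|R_k|\le Cr^{k-1}(N+|u^T\xi|)$. As before, \eqref{R} gives $\ceq(r)\ge1-Cr^3$.

\subsubsection{End of the proof of Theorem \ref{main}.}
It remains to bound $c(r)$ from above when (C1) fails. If (C2) fails too, we have seen that $c(r)=0$. Otherwise take a unit vector $a$ with $\beta=\beta(a)\ne0$, and apply Lemma \ref{test} with $\tau=\pm\rho$ and $\xi=u$. Since $\ad_a^2$ equals $\beta I$ modulo $a$, inequality \eqref{testgen} gives
\[
c(r)\Bigl(1+\frac{\beta\rho^2}{12}\Bigr)^2\le h\bigl(\rho\sqrt\beta\bigr)^2\qquad\text{for all }\rho<r .
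\]
For small $\rho$ this reads $c(r)\le1-\beta^2\rho^4/360+O(\rho^6)$. So $c(r)<1$ for all $r$, and $1-c(r)\ge r^4/C$ for small $r$. If $r_0=\infty$ then $\beta>0$, since a nonzero imaginary eigenvalue of $\ad_a$ would make $\exp$ singular at a multiple of $a$. As $h$ grows linearly on the real line, $c(r)\to0$ as $r\to\infty$. \qed

\subsubsection{Proof of Theorem \ref{so3}.}
On both algebras we have
\[
\ad_a^2=aa^TK-(a^TKa)I,
\]
where $K\succeq0$ and $a^TKa=\theta^2$ is the squared rotation angle of $a$. Hence $\ad_a^3=-\theta^2\ad_a$, and
\[
h(\ad_a)=I+\Bigl(\frac1{12}+d(\theta)\Bigr)\ad_a^2,\qquad d(\theta)=\frac{1-\kappa(\theta)}{\theta^2}-\frac1{12}=\sum_{k\ge2}|b_k|\theta^{2k-2}.
\]
The function $d$ is nonnegative and increasing. On $SO(3)$ the matrix $\Phi$ is symmetric and $\Phi\succeq\kappa(r)I$. On $SE(2)$ it is triangular with diagonal entries at least $\kappa(r)$. As $\kappa(r)>0$, it is invertible, and so is $P$ by \eqref{AS}.

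Inequality \eqref{form} with $F=F_0(P)$ does not depend on the basis, so we may pass to a basis in which $P=I$. The formulas for $\ad_a^2$ and $h(\ad_a)$ persist with a new matrix $K\succeq0$, and $\tr K=\EE_g\theta^2\le r^2$. In this basis $F_0=F_0(P)$ is symmetric, and
\[
F_0=I+\tfrac1{12}\bigl(K-(\tr K)I\bigr)\succeq\bigl(1-\tfrac{r^2}{12}\bigr)I .
\]
Let $Q=\EE_g(d(\theta)AA^T)$, so that $0\preceq Q\preceq d(r)I$. Write $K=\sum k_ie_ie_i^T$ with orthonormal $e_i$. Using the cross product of the new coordinates,
\[
(\Phi-F_0)\xi=QK\xi-\tr(QK)\,\xi=\sum_ik_i\;e_i\times(Qe_i\times\xi).
\]
The norm of this vector is at most $r^2d(r)|\xi|$. Taking $u=\Phi\xi$ in \eqref{exact}, we get
\[
\sqrt{\xi^TJ\xi}\ge|\Phi\xi|\ge\Bigl(1-\frac{r^2d(r)}{1-r^2/12}\Bigr)|F_0\xi|=\frac{\kappa(r)}{1-r^2/12}\,|F_0\xi| ,
\]
which is the announced lower bound on $c(r)$.

Return to the usual coordinates, and apply Lemma \ref{test} with $a$ a pure rotation, $\tau=\pm\rho$ and $\xi=u$. The map $\ad_a$ is a quarter turn of $a^\perp$. So $u^Tv(\pm\rho)=\kappa(\rho)$ and $u^TF_0(P_\sigma)u\to1-\rho^2/12$. By \eqref{testeq}, $\ceq(r)(1-\rho^2/12)^2\le\iota\,\kappa(\rho)^2$. We let $\iota\to1$ and $\rho\to r$. \qed

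\subsubsection{Proof of Theorem \ref{cond}.}
On any group $|R_4|\le Cr^4|u||\xi|$. By \eqref{R} and \eqref{xi},
\[
|u^TF_0(P)\xi|\le\bigl(\sqrt{u^TPu}+Cr^5|u|\bigr)\sqrt{\xi^TJ\xi},
\]
and \eqref{ten} follows from $|u|^2\le u^TPu/\lambda_{\min}(P)$.

Write the elements of $\mathfrak{se}(3)$ as pairs $(\omega,x)$ of a rotation and a translation part, so that $[(\omega,x),(0,y)]=(0,\omega\times y)$. Take $a=(e_3,0)$ and $\xi=(0,e_1+e_3)$. The field $Y$ of Lemma \ref{build} depends only on the rotation part and takes its values in the translations, so $\dv Y=0$. For small $\theta>0$ let
\[
Y_\pm=Y(\pm\theta a)=\bigl(0,\ \kappa(\theta)e_1\mp\tfrac\theta2e_2+e_3\bigr),\qquad L_\pm=\sigma I+\theta\,Y_\pm Y_\pm^T .
\]
We consider the location problem with noise
\[
A=\pm\theta a+L_\pm W,
\]
each sign having probability $\frac12$. For $\sigma\le\theta\le1$ we have $|A|<C_0\theta$ with a fixed constant $C_0$, and we take $\theta=r/C_0$. The rotation part of $A$ is $\pm\theta e_3+O(\sigma)$. Since $\sigma\le r^5$, the two components have disjoint supports for small $r$, and on these supports $Y=Y_\pm+O(\sigma)$. As $|L_\pm^{-1}Y_\pm|\le1/\theta$ and $\norm{L_\pm^{-1}}=1/\sigma$, formula \eqref{bumps} gives
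\begin{equation}\label{Jse3}
\xi^TJ\xi\le C/\theta^2\qquad\text{uniformly in }\sigma .
\end{equation}
The covariance is $P=\theta^2aa^T+\frac12(L_+^2+L_-^2)\succeq\sigma^2I$. With $\kappa=\kappa(\theta)$, the unit vector
\[
u=(0,\ e_1-\kappa e_3)/\sqrt{1+\kappa^2}
\]
is orthogonal to $a$, $Y_+$ and $Y_-$, so $u^TPu=\lambda_{\min}(P)=\sigma^2$. The rotation part of $A$ has covariance $\theta^2e_3e_3^T+\sigma^2I$, whence $F_0(P)\xi=(1-\frac{\sigma^2}6)\xi-\frac{\theta^2}{12}(0,e_1)$ and
\[
\sqrt{1+\kappa^2}\;u^TF_0(P)\xi=\Bigl(1-\frac{\sigma^2}6\Bigr)(1-\kappa)-\frac{\theta^2}{12}=\frac{\theta^4}{720}+O(\theta^6).
\]
Therefore $u^TBu\ge(u^TF_0(P)\xi)^2/(\xi^TJ\xi)\ge r^{10}/C$. \qed

\begin{remark}\label{trunc}
Keeping more terms of the expansion does not help on $SE(3)$. Let $\tilde h$ be any Taylor polynomial of $h$, and replace $F_0(P)$ by $\EE_g\tilde h(\ad_A)$. In the last example, fix $\theta$ and let $\sigma\to0$. Then $u^T\EE_g\tilde h(\ad_A)\xi$ tends to $(\tilde h(i\theta)-\kappa)/\sqrt{1+\kappa^2}>0$, while $(u^TPu)(\xi^TJ\xi)\to0$ by \eqref{Jse3}.
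\end{remark}

\begin{remark}
The exponent $3$ in Theorem \ref{main} cannot be improved in general. The upper triangular $2\times2$ matrices have a basis $a,x,z$ with $[a,x]=x$ and $z$ central. Take $u=(x+z)/\sqrt2$ and $\xi=\sqrt2(x+(\rho-1)z)$. For small $\rho$, the numbers $\ell_\pm=\xi^Tv(\pm\rho)=\psi(\pm\rho)-1+\rho$ are positive. For the noise $\pm\rho a+\sqrt{\ell_\pm}L_\sigma W$ with equal weights, \eqref{bumps} gives
\[
(u^TPu)(\xi^TJ\xi)\to\iota\Bigl(\frac{\ell_++\ell_-}2\Bigr)^2=\iota\,\bigl(\rho+h(\rho)-1\bigr)^2
\]
as $\sigma\to0$, whereas $u^TF_0(P)\xi\to\rho+\rho^2/12$. Letting $\iota\to1$, we find $\ceq(r)\le1-\rho^3/360+O(\rho^4)$ for $\rho<r$.
\end{remark}

\begin{remark}
If (C1) holds and $r_0=\infty$, then \eqref{BB} extends to unbounded errors whose moments are all locally bounded in $g$. Indeed $\g$ is nilpotent, so $\log(e^{t\xi}g\hat g^{-1})$ is a polynomial in $t$ whose coefficients are polynomials in $\log\hat g$. These are statistics with locally bounded second moments. When $\sqrt p$ is differentiable in $L^2$, the mean of such a statistic is differentiable, and its derivative is its covariance with the score \cite[Sect.~I.7]{ih}. So \eqref{AS} and \eqref{exact} still hold.
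\end{remark}

\section{Links with the Riemannian case and the earlier bounds}

Suppose $G$ carries a bi-invariant Riemannian metric. Then $A$ is, up to sign and right translation, the error used in \cite{smith}. Moreover \cite{bb} identifies $F_0(P)$ with $I-\frac13R_m(P)$, where $R_m(P)$ is Smith's curvature term. In this setting Theorem \ref{main} takes a geometric form.

\begin{corollary}
A group with a bi-invariant Riemannian metric admits a closed-form bound, equivariant or not, if and only if its sectional curvature is constant.
\end{corollary}

\begin{proof}
Here $\g$ is the Lie algebra of a compact group, and the sectional curvature of an orthonormal pair $x,y$ is $\frac14|[x,y]|^2$. If $\g$ is abelian or $\mathfrak{so}(3)$, the curvature is constant and (C2) holds. Otherwise $\g$ is nonabelian of rank at least $2$. A root provides a subalgebra $\mathfrak{so}(3)$, and a nonzero $z$ in the kernel of this root commutes with it. The curvature then takes both zero and positive values. The pair $a=e_3$, $\xi=e_1+z$ violates (C1) and (C3), hence also (C2). \qed
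\end{proof}

\subsection{Differences}

The truncated bounds of \cite{smith,bb,kc} are stated up to an additive remainder, and our examples with small errors do not contradict them. In those examples the variance in one direction is much smaller than the remainder, as Theorem \ref{cond} requires. The untruncated bound \eqref{exact} of \cite{labsir,kc} holds in all $r$-problems, and by Lemma \ref{build} it is attained at a point for every error law considered there. Theorem \ref{main} says when its matrix $\Phi$ can be traded for a function of $P$.

For unbounded errors, the third moment that \cite{bb} neglects does not control the remainder, even if $P$ is well conditioned. Let $G$ be simply connected and nilpotent, without (C1). Then $a\mapsto h(\ad_a)$ is a polynomial of degree $2k\ge4$. Choose $a$ with $\ad_a^{2k}\ne0$ and $\mu>0$. Let $A=\tau a+\varepsilon W$, where $\tau$ takes each of the values $\pm R$ with probability $\frac12\mu R^{-2k}$ and is zero otherwise. As $R\to\infty$,
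\[
P\to\varepsilon^2I,\qquad\EE|A|^3\to\varepsilon^3\EE|W|^3,\qquad\Phi\to\EE h(\varepsilon\ad_W)+\mu b_k\ad_a^{2k}.
\]
In the second problem of Lemma \ref{build}, we have $J^{-1}=\Phi^{-1}P\Phi^{-T}$ at $g=Id$. Letting $R\to\infty$ and then $\varepsilon\to0$, the ratio $\norm B/\norm P$ tends to $\norm{(I+\mu b_k\ad_a^{2k})^{-1}}^2$. This is unbounded in $\mu$, because $\ad_a^{2k}$ is nilpotent and nonzero.

\section{Conclusion}

For regular models and bounded errors, the reach of the formula of Bonnabel and Barrau is decided by the Lie algebra. Among the groups whose exponential is a diffeomorphism, it is valid for errors of any size exactly when the algebra is 4-Engel. On a short list of other groups, which includes $SO(3)$ and $SE(2)$, it is valid up to a factor $1-O(r^4)$ however anisotropic the error is. Equivariance extends this list, with a factor $1-O(r^3)$, to the algebras in which two elements never generate more than three dimensions. On all remaining groups, $SE(3)$ among them, no correction $F(P)$ with bounded inverse gives a true bound, even up to a constant. There one can either keep the full matrix $\Phi$, or check that $\lambda_{\min}(P)$ is large compared with $r^{10}$.

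The corollary suggests that, among all Riemannian manifolds, closed-form bounds may characterize constant curvature. We have proved this only for bi-invariant metrics, and leave the general case open.

\end{document}
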